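\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\dist}{dist}

\title{The sample--space trade-off for testing monotonicity\\ of distributions in the streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a one-pass algorithm with $m$ bits of memory needs to test whether a distribution on $n$ points is monotone or $\eps$-far from monotone. For every $m\ge C\log n$ and every $\eps$ between $n^{-1/2}$ and a small constant, the answer is $\Theta(\sqrt n/\eps^2+n\Phi(m\eps^4))$, where $\Phi(x)\asymp\log(2x)/x$ for $x\ge1$ and $\Phi(x)\asymp\sqrt{\log(2/x)/x}$ for $x\le1$. The previous streaming tester, due to Roy and Vasudev, uses $O(n\log n/(m\eps^8))$ samples and requires $\log^2n/\eps^6\le m\le\sqrt n/\eps^3$. For smaller $\eps$ a third term appears, which also depends on the memory. With this term our upper and lower bounds agree within a factor $(\log\log n)^{O(1)}$ for all $m\ge C\log(n/\eps)$.
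\end{abstract}

\section{Introduction}

A distribution tester receives independent samples from an unknown distribution $D$ on $n$ points. It has to tell whether $D$ has a given property or is $\eps$-far, in total variation distance, from every distribution that has it. For many properties far fewer than $n$ samples suffice, but the testers that achieve this usually keep all of their samples. When the samples arrive as a stream and only $m$ bits can be kept, more samples are needed.

This paper is about the trade-off for monotonicity. The usual testers for this property learn a histogram, check that $D$ is close to it, and check that the histogram is nearly monotone. With little memory there is no room for the histogram. We replace it by local comparisons, each of which can be forgotten as soon as it has been made.

\subsection{Related work}

Monotonicity testing for distributions goes back to Batu, Kumar and Rubinfeld \cite{BKR04}. Without a memory bound, Acharya, Daskalakis and Kamath \cite{ADK15} use $O(\sqrt n/\eps^2+\log n/\eps^4)$ samples, and Paninski's construction \cite{Pan08} shows that the first term is necessary. Cheng, Kane and Zheng \cite{CKZ23} prove a lower bound of $\min\{n,1/\eps\}/\eps^2$, up to powers of $\log(1/\eps)$. Testers for more general shape restrictions appear in \cite{CDGR18,FLV19}.

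In the streaming model, Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR19} test uniformity with $O(n\log n/(m\eps^4))$ samples for a range of $m$. They prove a lower bound of $\Omega(n/(m\eps^2))$ in general, and a matching one for a range of polynomially large $m$. Canonne and Yang \cite{CY24} widen the range of the upper bound and add the bound $\tilde O(n/(\eps^2\sqrt m))$. Finite-state and multi-pass versions are studied in \cite{BOS22,LL25}. Lyu and Huang \cite{LH26} recently settled the corresponding trade-off for entropy estimation.

The closest work, and to our knowledge the best for our problem, is that of Roy and Vasudev \cite{RV23}. They test monotonicity with $O(n\log n/(m\eps^8))$ samples and $O(m)$ bits when $\log^2n/\eps^6\le m\le\sqrt n/\eps^3$, not counting the space for the final check of the histogram. They also transfer the lower bounds of \cite{DGKR19} to monotonicity. They ask whether the dependence on $m$ and the range of $m$ can be improved, and the second question is repeated in \cite{CY24}.

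\subsection{Our results}

Let $N^*(n,\eps,m)$ be the least number of samples with which a one-pass algorithm with $m$ bits tests monotonicity with error probability at most $1/3$. Put $h(\lambda)=\lambda\ln(e/\lambda)$ for $0<\lambda\le1$ and $h(\lambda)=\ln(e\lambda)$ for $\lambda\ge1$. Let $\Phi$ be the inverse of the decreasing function $h(\lambda)/\lambda^2$, so that
\[
\Phi(x)=\Theta\Big(\frac{\log 2x}{x}\Big)\quad(x\ge1),\qquad
\Phi(x)=\Theta\Big(\sqrt{\frac{\log(2/x)}{x}}\Big)\quad(x\le1).
\]
Finally, let
\[
L=\log\min\Big\{n,\frac{m}{\log(n/\eps)}\Big\},\qquad
N_1=\frac{\sqrt n}{\eps^2}+n\,\Phi(m\eps^4),\qquad
N_2=\frac{\log(1+n\eps L^2)}{\eps^3L^5}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,\eps_0>0$ such that the following hold for all $n\ge2$, $0<\eps\le\eps_0$ and $m\ge C_0\log(n/\eps)$.
\begin{enumerate}
\item If $\eps\ge n^{-1/2}$, then $N^*(n,\eps,m)=\Theta(N_1)$.
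\item If $\eps\le1/(nL^2)$, then $N^*(n,\eps,m)=\Theta(N_1+N_2)$.
\item In all cases, $N^*(n,\eps,m)$ is $\Omega(N_1+N_2)$ and $O(N_1+N_2\log^{11}(2L))$.
\end{enumerate}
\end{theorem}

The theorem compares with earlier work as follows.
\begin{itemize}
\item The whole range of \cite{RV23} falls under part 1. There the sample complexity is
\[
\Theta\Big(\frac{\sqrt n}{\eps^2}+\frac{n\log(m\eps^4)}{m\eps^4}\Big).
\]
For constant $\eps$ this replaces $n\log n/m$ by $n\log m/m$.
\item The memory requirement drops from $\log^2n/\eps^6$ to $O(\log(n/\eps))$ bits, there is no upper limit on $m$, and all work space is counted.
\item We have $N_2\log^{11}(2L)=O(\log(1+n\eps)/\eps^3)$, so the term $\log n/\eps^4$ of \cite{ADK15} is also improved.
\end{itemize}

The tester rests on Theorem~\ref{thm:structure}, which bounds the distance to monotonicity by comparisons of neighbouring dyadic intervals and loses only a constant factor. Several of our tools come from earlier work. Our partitions are dyadic forms of Birg\'e's \cite{Bir87}. Choosing an interval by sampling from $D$ and then examining it appears in \cite{Can15,FLV19}. The statistic of Section~\ref{sec:window} is a clipped variant of the collision statistics of \cite{CDVV14,DGKR19}, and Section~\ref{sec:cheb} uses polynomial estimators in the manner of \cite{LNS99,CL11}.

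The hard instances follow \cite{Pan08} and the moment-matching constructions of \cite{JN02,CKZ23}. We analyse them through the Fisher information of the memory state, as in \cite{BHO20,LH26}, with a sum over time scales inspired by the coin problem bound of \cite{BGW20}. That moment matching under a memory bound needs only about $\log m$ moments was observed for entropy in \cite{LH26}.

\section{Notation and Preliminaries}\label{sec:prelim}

The domain is $[n]=\{0,\dots,n-1\}$, and monotone means non-increasing. We write $\log$ for $\log_2$, $x^+$ for $\max\{x,0\}$, and $C$ for absolute constants whose value may change. A \emph{word} is $O(\log(n/\eps))$ bits.

Our algorithms may toss fresh coins, and they pay for every bit they keep. The lower bound holds in a stronger model: there are $2^m$ states, and each transition is an arbitrary function of the state, the sample, the time and a free random string.

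Let $\dist(f)$ be the least $\ell_1$ distance from $f:[n]\to\mathbb R$ to a monotone real function. If $D$ is $\eps$-far from monotone, then $\dist(D)\ge\eps$. Indeed, a nearest monotone $f$ is nonnegative, and normalizing it moves it by at most $\|D-f\|_1$. Appending zeros preserves the monotonicity of a distribution and does not decrease $\dist$. So for the upper bound we assume that $n$ is a power of two, and we reject whenever $\dist(D)\ge\eps$.

The derivative of $\ln(h(\lambda)/\lambda^2)$ with respect to $\ln\lambda$ lies in $[-2,-1]$. Hence
\begin{equation}\label{eq:phi}
a^{-1}\Phi(x)\le\Phi(ax)\le a^{-1/2}\Phi(x)\qquad(a\ge1).
\end{equation}
Dividing $m$ by a constant and padding $n$ therefore change $N_1$ and $N_2$ by constant factors, and it is enough to use $O(m)$ bits. After these changes the hypothesis $\eps\le1/(nL^2)$ becomes, at worst, $\eps\le8/(nL^2)$.

We bound the \emph{expected} number of samples for every $D$. Stopping at $100$ times the bound adds $0.01$ to the error. Subroutines run one after another, on fresh samples and in the same memory. Samples conditioned on a set are obtained by discarding the other samples. Real parameters are rounded to a word. The uniform and Poisson variables we need can be generated in $O(1)$ words with total statistical error $0.01$, the latter as binomials with $\mathrm{poly}(n/\eps)$ trials.

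We use Levin's work investment strategy in the following form (compare \cite{BRY14}).

\begin{lemma}\label{lem:levin}
Let $v\le4$ be a random variable, $\gamma>0$ and $\delta_r=2^{r-1}\gamma$. Suppose that $\E(v-\delta_{r_0})^+\ge\gamma/2$, which holds for $r_0=0$ if $\E v^+\ge\gamma$. For each $r\ge r_0$ with $\delta_r\le4$, run $10\cdot2^r$ independent trials, each rejecting with probability at least $\Pr[v\ge\delta_r]/3$. Then some trial rejects with probability at least $0.96$.
\end{lemma}
\begin{proof}
We have $(v-\delta_{r_0})^+\le\sum_{r\ge r_0}\delta_r\one\{v\ge\delta_r\}$, so $\sum_{r\ge r_0}2^r\Pr[v\ge\delta_r]\ge1$. The probability that no trial rejects is at most $e^{-10/3}<0.04$.
\end{proof}

\section{Monotonicity and dyadic comparisons}

A dyadic interval $I=[i2^a,(i+1)2^a)\subseteq[n]$ has \emph{index} $i$. If $i\ge1$, let $I^-$ be the preceding interval of the same length.

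\begin{lemma}\label{lem:dyadic}
Every $f:[n]\to\mathbb R$ satisfies $\dist(f)\le2\sum_I(f(I)-f(I^-))^+$, where $I$ ranges over the dyadic intervals of positive index.
\end{lemma}
\begin{proof}
By linear programming duality, $\dist(f)=\langle y,f\rangle$ for some $y$ such that $\|y\|_\infty\le1$ and $\langle y,g\rangle\le0$ for all monotone $g$. Put $\phi(x)=-\sum_{z<x}y(z)$ for $0\le x\le n$. Then $\phi$ is $1$-Lipschitz and $y(x)=\phi(x)-\phi(x+1)$. Taking $g$ to be a constant or the indicator of a prefix shows that $\phi\ge0$ and $\phi(0)=\phi(n)=0$.

Let $\phi_a$ equal $(\phi-2^a+1)^+$ at the multiples of $2^a$ and be linear between them. Thus $\phi_0=\phi$ and $\phi_{\log n}=0$. At a multiple $x$ of $2^a$, the value $\phi_{a+1}(x)$ is an average of values $(\phi(x')-2^{a+1}+1)^+$ with $|x'-x|\le2^a$. The Lipschitz property gives
\[
0\le\phi_a(x)-\phi_{a+1}(x)\le2\cdot2^a .
\]
So $\phi_a-\phi_{a+1}$ is a combination, with coefficients in $[0,2]$, of the functions $\kappa(x)=(2^a-|x-i2^a|)^+$ for $1\le i<n/2^a$. For $I=[i2^a,(i+1)2^a)$ we have $\kappa(x)-\kappa(x+1)=\one_I(x)-\one_{I^-}(x)$. Summing over $a$ gives $y=\sum_Ic_I(\one_I-\one_{I^-})$ with $0\le c_I\le2$, and the lemma follows.
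\end{proof}

For intervals of large index we will use a cheaper, two-sided test, which only detects intervals of moderate mass. We now show that these suffice. The letters $t$ and $T$ always denote powers of two.

\begin{definition}
Let $\cP_t$ be the set of dyadic intervals with index in $[t,2t)$. For $t<n$ it partitions $[t,n)$ into $t\log(n/t)$ intervals, $t$ in each \emph{scale} $S_j=[2^j,2^{j+1})$ with $2^j\ge t$. Let $w_j=D(S_{j-1}\cup S_j)$. An interval $I\in\cP_t$ with $I\subseteq S_j$ and $|I|\ge2$ is \emph{light} if $D(I)\le4w_j/t$, and \emph{heavy} otherwise. Let $\Delta(I)$ be the mass of its left half minus the mass of its right half. Put
\[
V_t=\sum_{I\in\cP_t}(D(I)-D(I^-))^+,\qquad F_t=\sum_{I\in\cP_t\text{ light}}|\Delta(I)| .
\]
\end{definition}

\begin{lemma}\label{lem:null}
If $D$ is monotone, then $V_t=0$ and $F_t\le1/t$. Every $I\in\cP_t$ has $D(I)\le1/t$, and if $I\subseteq S_j$ with $j\ge1$, then $D(I)\le2w_j/t$.
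\end{lemma}
\begin{proof}
Clearly $V_t=0$. At least $t$ intervals of length $|I|$ precede $I$, so $D(I)\le1/t$. Points of $S_j$ have mass at most $2^{1-j}D(S_{j-1})$, which gives the last claim. Within $S_j$, the alternating sum $\sum_I\Delta(I)$ is at most the mass of the first half-interval, hence at most $D(S_{j-1})/t$. Summing over $j$ bounds $F_t$.
\end{proof}

\begin{theorem}\label{thm:structure}
For every distribution $D$ and every $T\ge1$,
\[
\dist(D)\le78\sum_{t\le2T}V_t+13\sum_{t\ge T}F_t .
\]
\end{theorem}
\begin{proof}
Call the members of $\cP_T$ and the singletons below $T$ \emph{cells}. Let $q$ be the flattening of $D$ on the cells: it spreads the mass of each cell uniformly over that cell. Write $v(I)=(D(I)-D(I^-))^+$.

We apply Lemma~\ref{lem:dyadic} to $q$. Intervals of index below $2T$ are unions of cells, so they contribute $\sum_{t\le T}V_t$ to the sum. If $I$ has index at least $2T$, then $I^-$ and $I$ each lie inside a member of $\cP_T$. The term vanishes unless these are consecutive cells $A$ and $A'$. In that case it equals $|I|x^+$, where $x=D(A')/|A'|-D(A)/|A|$. There is at most one such $I$ of each length, so the pair $(A,A')$ contributes at most $2|A|x^+$. If $|A'|=|A|$, then $|A|x^+=v(A')$. Otherwise $A'$ has halves $A_1,A_2\in\cP_{2T}$ of length $|A|$, and $|A|x^+\le v(A_1)+v(A_2)$. All pairs together contribute at most $2V_T+2V_{2T}$. Therefore $\dist(q)\le6\sum_{t\le2T}V_t$.

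Starting from the cells, split light intervals into halves until none remains. Let $g$ be the flattening of $D$ on the resulting partition. Splitting $I$ changes the flattening by $|\Delta(I)|$ in $\ell_1$, so $\dist(g)\le\dist(q)+\sum_{t\ge T}F_t$. The final parts are singletons and heavy intervals $H$, so $\|D-g\|_1\le2\sum_HD(H)$.

Let $f$ be a monotone function nearest to $g$. For a heavy part $H\subseteq S_j$ put $c_H=2|H|/2^j$. Monotonicity gives $f(H)\le c_Hf(S_{j-1})$. Heaviness gives $c_Hg(S_{j-1})\le c_Hw_j<D(H)/2$. As $g(H)=D(H)$,
\[
D(H)/2\le g(H)-f(H)+c_H\big(f(S_{j-1})-g(S_{j-1})\big).
\]
The $c_H$ within a scale sum to at most $2$, so $\sum_HD(H)\le6\dist(g)$. Hence $\dist(D)\le13\dist(g)$, which proves the theorem.
\end{proof}

\section{Testing monotonicity in the streaming model}

We give tests for $V_t$ and for $F_t$ and then combine them. Throughout, $\delta_r=2^{r-1}\gamma$, where $\gamma$ is the accuracy of the test under discussion.

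\subsection{Testing with single comparisons}

For disjoint intervals $X,Y$ and an integer $k$, a \emph{flip of the coin} $(X,Y;k)$ is a $\pm1$ variable with mean
\[
\frac{D(X)-D(Y)}{D(X)+D(Y)+1/k}.
\]

\begin{lemma}\label{lem:flips}
Let $X_1,Y_1,\dots,X_W,Y_W$ be pairwise disjoint, $W\le k$ and $s\ge\ln(2W)$. With $O(ks)$ samples in expectation one can produce $s$ flips of every coin $(X_i,Y_i;k)$, all independent.
\end{lemma}
\begin{proof}
Repeat the following step. With probability $1/2$ draw a sample, and give coin $i$ the flip $+1$ or $-1$ if the sample lies in $X_i$ or $Y_i$, respectively. Otherwise choose $i$ uniformly from $\{1,\dots,k\}$, and if $i\le W$ give coin $i$ a fair flip. Given which coin each step serves, the flips are independent and have the required means. A step serves each coin with probability at least $1/(2k)$. By the Chernoff and union bounds, each block of $Cks$ steps serves all coins $s$ times with probability at least $1/2$.
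\end{proof}

Fix $t\le n/2$ and let $k=t\log(n/t)$. A \emph{random interval} $I\in\cP_t$ is chosen as follows. With probability $1/2$ take the member containing a fresh sample. Otherwise, or if there is no such member, take a uniform member. The probability $p_I$ of choosing $I$ satisfies
\begin{equation}\label{eq:pI}
\tfrac12(D(I)+1/k)\le p_I\le D(I)+1/k .
\end{equation}
Let $\theta$ be the mean of the coin $(I,I^-;k)$. When $\theta>0$ its denominator is at most $4p_I$. Hence
\begin{equation}\label{eq:theta}
\E\theta^+\ge V_t/4 .
\end{equation}

The test \textsc{Compare}$(t,\gamma,r_0)$ runs $10\cdot2^r$ trials for each $r\ge r_0$ with $\delta_r\le4$. A trial chooses a random interval, flips its coin $\lceil8\delta_r^{-2}\ln(1000\cdot4^r)\rceil$ times, and rejects if the average is at least $\delta_r/2$. The test rejects if some trial does.

\begin{lemma}\label{lem:compare}
\textsc{Compare} uses $O(1)$ words and $O(k\gamma^{-2}2^{-r_0/2})$ samples in expectation. It accepts a monotone $D$ with probability at least $0.98$. It rejects with probability at least $0.96$ if $\E(\theta-\delta_{r_0})^+\ge\gamma/2$, and in particular if $r_0=0$ and $V_t\ge4\gamma$.
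\end{lemma}
\begin{proof}
By Hoeffding's inequality, a trial rejects with probability at most $4^{-r}/1000$ when $\theta\le0$, and accepts with at most this probability when $\theta\ge\delta_r$. Apply a union bound in the monotone case, and Lemma~\ref{lem:levin} and \eqref{eq:theta} in the other. By Lemma~\ref{lem:flips} the cost is $O(k\gamma^{-2}\sum_{r\ge r_0}(r+1)2^{-r})$.
\end{proof}

\subsection{Testing with clipped bipartite collisions}\label{sec:window}

To detect $F_t$ we watch many intervals at once. A monotone distribution can have a few sharp drops, and clipping keeps them from dominating the statistic. Write $[x]_R$ for the point of $[-R,R]$ nearest to $x$.

\begin{lemma}\label{lem:clip}
Let $A,B$ be independent, each the difference of independent $\Poi(a)$ and $\Poi(b)$ variables. Let $R\ge100\sqrt\lambda$ be a positive integer, $\mu=a-b$ and $\psi=|\mu|\min\{|\mu|,R\}$.
\begin{enumerate}
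\item Given $|A|$ and $|B|$, the product $[A]_RB$ is at least as likely to be positive as negative.
\item If $a+b\le4\lambda$, then $\psi/4\le\E([A]_RB)\le\psi$ and $\Var([A]_RB)\le16\lambda^2+8\lambda\psi+8\psi^2/10^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry let $a\ge b$. For $i>0$ we have $\Pr[A=i]=e^{-a-b}\sum_l\frac{a^{l+i}b^l}{(l+i)!\,l!}\ge\Pr[A=-i]$. So the signs of $A$ and $B$ are independent and biased in the same direction, which gives part 1.

For $0\le y\le\mu$ let $A_y=\Poi(b+y)-\Poi(b)$ and $\chi(y)=\E[A_y]_R$. Then $\chi(0)=0$ and $\chi'(y)=\Pr[-R\le A_y\le R-1]$. If also $y\le R/2$, this probability is at least $1-(4\lambda+y^2)/R^2\ge1/2$. Hence $\frac14\min\{\mu,R\}\le\chi(\mu)\le\min\{\mu,R\}$, which bounds the mean. Clipping is $1$-Lipschitz, so both factors have variance at most $4\lambda$. Both have mean in $[0,\mu]$. The variance of the product is thus at most $16\lambda^2+8\lambda\mu^2$, and $\mu^2\le\psi+\psi^2/R^2$.
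\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Window Trial}$(t,W,\lambda,\delta)$}
\KwIn{powers of two $W\le t\le n/4$, a rate $\lambda>0$ and an accuracy $0<\delta\le4$}
Draw a sample $x$. Accept if $x=0$. If $x\in S_i$, let $j$ be $i$ or $i+1$ with equal probability. Accept unless $2t\le2^j<n$\;
Divide the $t$ members of $\cP_t$ in $S_j$ into windows of $W$ consecutive members, and choose a window $\mathcal W$ uniformly\;
Draw $\Poi(\lambda t)$ samples conditioned on $S_{j-1}\cup S_j$. For $I\in\mathcal W$ record $A_I$, the number of them in the left half of $I$ minus the number in the right half. Reject as soon as more than $4\lambda W$ of them fall in the window\;
Let $R=\lceil100\sqrt\lambda+\lambda\delta\rceil$. Draw a second such batch, with differences $B_I$, and accumulate $Z=\sum_{I\in\mathcal W}[A_I]_RB_I$ in one counter\;
Reject if $Z\ge\tau:=W\lambda^2\delta^2/32$, and accept otherwise\;
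\end{algorithm}

The \emph{value} of the chosen window is
\[
v=\frac1W\sum_{I\in\mathcal W\text{ light}}\frac{t|\Delta(I)|}{w_j}\in[0,4],
\]
and $v=0$ if the trial accepts in line 1. Scale $j$ is chosen with probability $w_j/2$, so $\E v=F_t/2$. The law of $v$ does not depend on $\lambda$ or $\delta$.

\begin{lemma}\label{lem:trial}
A trial uses $O(Wh(\lambda))$ bits plus $O(1)$ words, and at most $1+\lambda t\log(n/t)$ samples in expectation. Given the window, the following hold.
\begin{enumerate}
\item If $D$ is monotone, the trial rejects with probability at most
\[
C\Big(\frac1{W\lambda^2\delta^4}+\frac v{\sqrt\lambda\,\delta^2}+\min\Big\{1,\frac{v^2}{\delta^2}\Big\}\Big).
\]
\item If $v\ge\delta$ and $W\lambda^2\delta^4$ exceeds a large constant, it rejects with probability at least $1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We analyse $Z$ as if line 3 never stopped early. All the $A_I$ and $B_I$ are independent. Lemma~\ref{lem:clip} applies with $\mu_I=\lambda t\Delta(I)/w_j$, and light intervals have $a+b\le4\lambda$. Let $Z_0$ be the part of $Z$ coming from light intervals, and let $\Psi$ be the sum of their $\psi_I$. Using $8\lambda\Psi\le2\Psi^2/10^4+8\cdot10^4\lambda^2$, we get
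\begin{equation}\label{eq:Z0}
\Psi/4\le\E Z_0\le\Psi,\qquad\Var Z_0\le CW\lambda^2+\Psi^2/1000 .
\end{equation}

\textbf{Completeness.} By Lemma~\ref{lem:null}, $Z=Z_0$. Also $\min\{4\lambda,R\}\le102\sqrt\lambda+\lambda\delta$, so
\[
\frac\Psi\tau\le\frac{\lambda Wv\min\{4\lambda,R\}}\tau\le C\Big(\frac v{\sqrt\lambda\,\delta^2}+\frac v\delta\Big).
\]
By \eqref{eq:Z0}, $\Pr[Z\ge\tau]\le\min\{1,(2\Psi^2+CW\lambda^2)/\tau^2\}$. This is within the claimed bound, because $\min\{1,x^2\}\le x$. The number of first-batch samples in the window is Poisson with mean at most $2\lambda W$. So line 3 rejects with probability at most $e^{-2\lambda W/3}=O((\lambda W)^{-2})=O(1/(W\lambda^2\delta^4))$.

\textbf{Soundness.} Let $y=\lambda\delta/2\le R$. Then $\psi_I\ge y(|\mu_I|-y)$, so $\Psi\ge yW(\lambda v-y)\ge8\tau$. By \eqref{eq:Z0} and Chebyshev's inequality,
\[
\Pr[Z_0<\tau]\le\frac{64\Var Z_0}{\Psi^2}\le0.064+\frac C{W\lambda^2\delta^4}\le\frac13 .
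\]
By part 1 of Lemma~\ref{lem:clip}, $Z-Z_0$ stochastically dominates a symmetric variable. It is therefore nonnegative with probability at least $1/2$, independently of $Z_0$.

\textbf{Sample and space complexity.} Each of at most $\log(n/t)$ scales is chosen with probability $w_j/2$ and then costs at most $2\lambda t/w_j$ samples in expectation. The stored vector has $W$ entries and $\ell_1$ norm at most $s=4\lambda W$. If $\lambda\ge1$, write each entry in a self-delimiting binary code. By concavity this takes $O(W\log(2+\lambda))$ bits. If $\lambda<1$, write only the nonzero entries and the gaps between them, which takes $O(s\log(2+W/s))$ bits. Both bounds are $O(Wh(\lambda))$, and an update rewrites the code in linear space.
\end{proof}

\begin{theorem}\label{thm:fine}
Let $T\ge C_1/\eps$ for a large constant $C_1$. There is a test with $O(m)$ bits that accepts a monotone $D$, and rejects if $\sum_{t\ge T}F_t\ge\eps/100$, each with probability at least $0.9$. Its expected number of samples is
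\[
O\Big(N_1+\frac{\log(1+n/T)}{T\eps^4}\Big).
\]
\end{theorem}
\begin{proof}
Note that $F_t=0$ for $t>n/4$. For each $T\le t\le n/4$ put
\[
\alpha_t=\big(1+\min\{\log(t/T),\log(n/t)\}\big)^{-2},\qquad\gamma=\gamma_t=\eps\alpha_t/800,\qquad\beta=c\alpha_t,
\]
where $c$ is a small constant. Then $\sum_t\alpha_t<4$. Let
\[
z=\frac1{\beta\delta_0^4},\qquad\lambda_0=\max\Big\{\sqrt{z/t},\ \Phi(m/z),\ \frac z{\beta t^2}\Big\},\qquad\lambda_r=(2/5)^r\lambda_0 .
\]
Let $W$ be the least power of two that is at least $\max\{1,z/\lambda_0^2\}$, so $W\le t$. For each $r\ge0$ with $\delta_r\le4$, run \textsc{Window Trial}$(t,W,\lambda_r,\delta_r)$ a total of $10\cdot2^r$ times. Reject if any trial rejects. These choices give
\begin{equation}\label{eq:params}
W\lambda_r^2\delta_r^4\ge(5/2)^r/\beta,\qquad t\sqrt{\lambda_r}\,\delta_r^2\ge(5/2)^r/\beta .
\end{equation}

\textbf{Completeness.} Here $\E v\le1/t$ by Lemma~\ref{lem:null}. By \eqref{eq:params}, the first two terms in Lemma~\ref{lem:trial} sum over all trials to $O(c)$. For the third term, $\sum_r2^r\min\{1,v^2/\delta_r^2\}\le8v/\gamma_t$. Its total is therefore $O(\sum_t1/(t\gamma_t))=O(1/(T\eps))$. The error is below $0.1$ for small $c$ and large $C_1$.

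\textbf{Soundness.} Since $\sum_t2\gamma_t<\eps/100$, some $t$ has $\E v=F_t/2\ge\gamma_t$. Apply Lemmas~\ref{lem:trial} and~\ref{lem:levin} to this $t$.

\textbf{Sample and space complexity.} Since $h$ is increasing and $\lambda_0\ge\Phi(m/z)$,
\[
Wh(\lambda_r)\le(1+2z/\lambda_0^2)h(\lambda_0)\le h(\lambda_0)+2m=O(m).
\]
The trials for one $t$ take $O(\lambda_0t\log(n/t))$ samples. As $z=\Theta(\eps^{-4}\alpha_t^{-5})$, inequality \eqref{eq:phi} bounds this by
\[
C\alpha_t^{-6}\log(n/t)\Big(\frac{\sqrt t}{\eps^2}+t\,\Phi(m\eps^4)+\frac1{t\eps^4}\Big).
\]
Sum over $t$, using $\alpha_t^{-1}\le(1+\log(n/t))^2$ for the first two terms and $\alpha_t^{-1}\le(1+\log(t/T))^2$ for the third.
\end{proof}

\subsection{Testing with Chebyshev polynomials}\label{sec:cheb}

For very small $\eps$, the cost of \textsc{Compare} dominates. We reduce it by flipping many coins in parallel and estimating a polynomial of each mean. Let $\mathsf T_d(x)=\sum_la_lx^l$ be the Chebyshev polynomial of even degree $d\ge2$. We use four standard facts: $|\mathsf T_d|\le1$ on $[-1,1]$; $\mathsf T_d\ge-1$ on $\mathbb R$; $\mathsf T_d(1+y)\ge1+d^2y$ for $y\ge0$; and $\sum_l|a_l|\le3^d$.

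Let $u\le t\le n/2$ be powers of two and $k=t\log(n/t)$. Put
\[
\rho=t/u,\quad\eta=\gamma d^2/256,\quad\zeta=\eta\lceil\sqrt\rho\,\rceil,\quad W=(2\rho)^{20d},\quad r_0=2d\log(2\rho),\quad\Gamma=\delta_{r_0}.
\]
We assume
\begin{equation}\label{eq:cond}
u\ge W^3,\qquad\eta\rho\le1,\qquad\text{and}\qquad\rho=1\ \text{ or }\ u\ge1/\eta .
\end{equation}
For $I\in\cP_t$, let $J\in\cP_u$ be the interval containing it, and let $i$ be the index of $J$. Let $J'$ and $J''$ be the intervals of length $|J|$ with indices $i-2$ and $i+1$, where $D=0$ outside $[n]$. Let $\widehat J$ be the smallest interval containing both. The \emph{range coin} of $I$ is $(J',J'';k/\rho)$, and $\omega$ denotes its mean.

\begin{lemma}\label{lem:range}
If $D$ is monotone, then $-\omega\le\theta\le0$ for every $I$, and $\E\omega\le12/u$ for a random interval.
\end{lemma}
\begin{proof}
We have $D(J')\ge\rho D(I^-)\ge\rho D(I)\ge D(J'')$. The function $(x-y)/(x+y+\rho/k)$ increases in $x\ge0$ and decreases in $y\ge0$, which gives the first claim.

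By \eqref{eq:pI}, $J$ occurs with probability at most $D(J)+\rho/k\le D(J')+\rho/k$. Hence $\E\omega\le\sum_J(D(J')-D(J''))$. Within $S_j$ this sum telescopes to at most three times the mass of the first $J'$. That interval is the last but one of $u/2$ equal parts of $S_{j-1}$, so its mass is at most $4D(S_{j-1})/u$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Chebyshev Compare}$(t,\gamma,u,d)$}
Run \textsc{Compare}$(t,\gamma,r_0)$, and reject if it rejects\;
Choose $W$ independent random intervals of $\cP_t$. Reject if two of their sets $\widehat J$ meet\;
\ForEach{chosen interval, obtaining the flips in parallel by Lemma~\ref{lem:flips},}{
Let $\hat\omega$ be the average of $\lceil2\eta^{-2}\ln(400W)\rceil$ flips of its range coin, and let $M=\min\{2\zeta,\ \hat\omega^++\eta\}$\;
Let $\hat\theta_0$ be the average of $\lceil2\zeta^{-2}\ln(400W)\rceil$ flips of its own coin, and let $\hat\theta_1,\dots,\hat\theta_d$ be averages of $\lceil\zeta^{-2}\rceil$ further flips each\;
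Set $Z=\Gamma$ if $\hat\theta_0>\zeta$, and $Z=0$ if $\hat\theta_0<-\zeta$. Otherwise set $Z=\frac M{d^2}\big(1+\sum_la_l\prod_{i=1}^l(1+2\hat\theta_i/M)\big)$\;
}
Reject if the average of the $W$ values $Z$ is at least $\gamma/4$, and accept otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:cheb}
Under \eqref{eq:cond}, \textsc{Chebyshev Compare} accepts a monotone $D$, and rejects if $V_t\ge4\gamma$, each with probability at least $0.9$. It uses $O(Wd)$ words and $O\big(u\log(n/t)\log(2\rho)/(\gamma^2d^3)\big)$ samples in expectation.
\end{theorem}
\begin{proof}
For the analysis, supply independent flips even when line 2 rejects, so that the $W$ copies are i.i.d. Call a copy \emph{good} if $|\hat\omega-\omega|\le\eta$ and $|\hat\theta_0-\theta|\le\zeta$. By Hoeffding's inequality, a copy is good with probability at least $1-1/(100W)$ given its interval. Let $Z'=Z\one\{\text{good}\}$. With probability at least $0.99$, all copies have $Z=Z'$.

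Condition on $I,\hat\omega,\hat\theta_0$ for a good copy with $|\hat\theta_0|\le\zeta$. Then $|\theta|\le2\zeta$, and the conditional mean of $Z$ is
\[
P=\frac M{d^2}\big(1+\mathsf T_d(1+2\theta/M)\big)\ge\theta^+ .
\]
Since $M\ge\eta$, each independent factor $1+2\hat\theta_i/M$ has $L^2$ norm at most $1+6\zeta/\eta\le7\rho$. It follows that
\[
\|Z'\|_2\le\Gamma+\frac{4\zeta}{d^2}(21\rho)^d\le\gamma(2\rho)^{5d}.
\]
By Chebyshev's inequality, the average of the $Z'$ is within $\gamma/8$ of $\E Z'$ with probability at least $0.99$.

\textbf{Completeness.} Each $J$ occurs with probability at most $2/u$, by \eqref{eq:pI} and Lemma~\ref{lem:null}. Each $\widehat J$ meets $O(1)$ others, since they lie in neighbouring scales and have comparable lengths. So line 2 rejects with probability $O(W^2/u)=O(1/W)$, which is below $0.01$ as $W\ge2^{40}$.

A good copy has $\hat\theta_0\le\zeta$. If it also has $\hat\theta_0\ge-\zeta$, then $-M\le\theta\le0$ by Lemma~\ref{lem:range}, and so $P\le2M/d^2$. If $\rho=1$, then $M\le2\eta$. Otherwise a good copy has $M\le\omega+2\eta$, and $\E\omega\le12\eta$. In both cases $\E Z'\le28\eta/d^2<\gamma/8$. Together with line 1, the error is at most $0.05$.

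\textbf{Soundness.} By \eqref{eq:theta}, $\E\theta^+\ge\gamma$. If $\E(\theta-\Gamma)^+\ge\gamma/2$, line 1 rejects with probability at least $0.96$. Otherwise $\E\min\{\theta^+,\Gamma\}\ge\gamma/2$. In all three cases of the definition of $Z$, a good copy has conditional mean at least $\min\{\theta^+,\Gamma\}$. Hence $\E Z'\ge0.99\gamma/2$, and the test rejects with probability at least $0.98$.

\textbf{Sample and space complexity.} After line 2, Lemma~\ref{lem:flips} applies to the range coins and, separately, to the other coins. As $d\le\log W$, the flips cost
\[
O\Big(\frac{k\log W}{\rho\eta^2}+\frac{k\log W}{\zeta^2}\Big)=O\Big(\frac{k\log(2\rho)}{\rho\gamma^2d^3}\Big)
\]
samples. Line 1 costs $O(k\gamma^{-2}(2\rho)^{-d})$, which is within this bound. There are $O(Wd)$ counters, and the final rational arithmetic fits in $O(Wd)$ words.
\end{proof}

\subsection{The streaming tester}

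\begin{algorithm}[ht]
\caption{\textsc{Dyadic Monotonicity}}
\KwIn{$T\ge C_1/\eps$, and weights $0<\alpha_t\le1$ for $t\le\min\{2T,n/2\}$ with $\sum_t\alpha_t\le3$}
Run the test of Theorem~\ref{thm:fine}\;
\ForEach{$t\le\min\{2T,n/2\}$}{
With $\gamma_t=\eps\alpha_t/1600$, run \textsc{Compare}$(t,\gamma_t,0)$ or \textsc{Chebyshev Compare}, as specified below. Take the majority of $O(\log(2/\alpha_t))$ runs, so that the error is at most $\alpha_t/100$\;
}
Accept if all these tests accept, and reject otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
With suitable parameters, \textsc{Dyadic Monotonicity} tests monotonicity with $O(m)$ bits and $O(N_1+N_2\log^{11}(2L))$ samples. If $\eps\le8/(nL^2)$, it uses $O(N_1+N_2)$ samples.
\end{theorem}
\begin{proof}
\textbf{Completeness.} A monotone $D$ is rejected with probability at most $0.1+0.03$.

\textbf{Soundness.} Let $\dist(D)\ge\eps$. By Theorem~\ref{thm:structure}, either $\sum_{t\ge T}F_t\ge\eps/100$ or $\sum_{t\le2T}V_t\ge\eps/100$. In the second case some $V_t$ is at least $4\gamma_t$. Either way the algorithm rejects with probability at least $0.9$. Both errors leave room for the conventions of Section~\ref{sec:prelim}.

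\textbf{Sample and space complexity.} We choose a threshold $t_0$ and put $\alpha_t=(1+\log(t_0/t))^{-2}$ for $t\le t_0$. These weights sum to less than $2$. If $t_0=\min\{n,y\}$, then
\begin{equation}\label{eq:sum}
\sum_{t\le t_0}t\log(n/t)\,\alpha_t^{-2}\log(2/\alpha_t)=O\big(t_0\log(2n/t_0)\big)=O\big(y\log(1+n/y)\big).
\end{equation}
Let $L_0$ be a large constant.

\emph{Case 1: $\eps>n^{-1/3}$ or $L\le L_0$.} Take $T=\Theta(1/\eps)$ and $t_0=\min\{n,2T\}$, and use \textsc{Compare} for every $t$. By Theorem~\ref{thm:fine}, Lemma~\ref{lem:compare} and \eqref{eq:sum}, the cost is $O(N_1+\log(1+n\eps)/\eps^3)$. The last term is $O(\sqrt n/\eps^2)$ if $\eps>n^{-1/3}$, and $O(N_2)$ if $L\le L_0$.

\emph{Case 2: $\eps\le n^{-1/3}$ and $L>L_0$.} Here $n\ge2^L$ is large. Take $T=\Theta(L^5/\eps)$, so that Theorem~\ref{thm:fine} costs $O(N_1+N_2)$. Take $t_0=\min\{n,8/(\eps L^2)\}\ge n^{1/10}$. There are three ranges of $t$.
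\begin{itemize}
\item For $t<n^{1/10}$ use \textsc{Compare}. The total cost is $n^{1/10}(\log n)^{O(1)}/\eps^2=O(N_1)$.
\item For $n^{1/10}\le t\le t_0$ use \textsc{Chebyshev Compare} with $u=t$ and $d=\Theta(L)$. By \eqref{eq:sum} the total cost is $O(t_0\log(2n/t_0)/(\eps^2L^3))=O(N_2)$.
\item There are $O(\log L)$ values $t>t_0$, and none if $\eps\le8/(nL^2)$. Give them equal weights $\Theta(1/\log L)$ with sum at most $1$. Use \textsc{Chebyshev Compare} with $d=\Theta(L/\log L)$ and $u=\min\{t,2^{\lceil\log(1/\eta)\rceil}\}$. Now $\eta=\Theta(\eps L^2/\log^3L)$, so $t_0\le u=O(t_0\log^3L)$ and $\rho=O(L^7)$. One run costs $O(N_2\log^9L)$, and there are $O(\log^2L)$ runs in all.
\end{itemize}
In the last two ranges, choose the constant in $d$ so small that $W=(2\rho)^{20d}\le2^{L/30}$. Then $W^3\le n^{1/10}\le u$. Also $\eta\rho=O(\eps L^9)$, which is below $1$. So \eqref{eq:cond} holds. Finally $Wd\le2^L$, and $2^L$ words are $O(m)$ bits.
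\end{proof}

\section{Lower bound for testing monotonicity}

Our hard instances are streams of coin flips. There are $k$ coins with known weights $p_c\le2/k$ and unknown means $\theta_c\in[-1/2,1/2]$. A sample $X_i=(c_i,\sigma_i)$ consists of a coin $c_i\sim p$ and a flip $\sigma_i\in\{\pm1\}$ of that coin. Fix a deterministic algorithm with $m$ bits that reads $N=\lambda k$ samples, and let $Q_i$ be its state after $i$ of them. We use its \emph{Markov property}: for fixed $\theta$ and given $Q_i$, the first $i$ samples are independent of all later samples and states.

\subsection{The information kept in memory}

Fix $\theta$. Define the score vectors $\xi_i\in\mathbb R^k$ and their sums by
\[
\xi_{i,c}=\frac{\one\{c_i=c\}\,\sigma_i}{1+\theta_c\sigma_i},\qquad Y(a,b)=\sum_{a<i\le b}\xi_i .
\]
Then $\E\xi_{i,c}=0$, $|\xi_{i,c}|\le2$ and $\E\xi_{i,c}^2\le3/k$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats, so $\mathsf H(Q_i)\le m$.

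\begin{lemma}\label{lem:block}
Let $a\le b\le b'$, $b-a\le\ell k$ and $\iota=\mathsf I(X_{a+1},\dots,X_b;Q_{b'}\mid Q_a)$. Then
\[
\E\big\|\E[Y(a,b)\mid Q_a,Q_{b'}]\big\|_2^2\le C\,\frac{\max\{1,\ell\}\,\iota+m}{\ln(2+1/\ell)} .
\]
\end{lemma}
\begin{proof}
Each $\xi_i$ has one nonzero coordinate and mean zero. So for $y\in\mathbb R^k$,
\[
\ln\E e^{\langle y,Y(a,b)\rangle}\le2\ell\sum_c\big(e^{2|y_c|}-1-2|y_c|\big).
\]
The Legendre transform of one summand at $x$ is $2\ell((1+z)\ln(1+z)-z)$ with $z=|x|/(4\ell)$. This is at least $\Lambda(x):=\frac{|x|}4\ln(1+\frac{|x|}{4\ell})$. Apply the Donsker--Varadhan inequality to the law of the block given each value of $(Q_a,Q_{b'})$, optimize over $y$, and average. This gives
\begin{equation}\label{eq:DV}
\sum_c\E\,\Lambda\big(\E[Y_c(a,b)\mid Q_a,Q_{b'}]\big)\le\iota .
\end{equation}

Inequality \eqref{eq:DV} controls the small coordinates. For the large ones we follow the stream step by step. Let $\tau=4\max\{1,\ell\}$, $\varphi(x)=((|x|-\tau)^+)^2$ and $\bar Y(i)=\E[Y(a,i)\mid Q_a,Q_i]$. By the Markov property, $\bar Y(i)=\E[\bar Y(i-1)+\xi_i\mid Q_a,Q_i]$. The function $\varphi$ is convex, has a $2$-Lipschitz derivative, and vanishes within distance $2$ of $[-\tau/2,\tau/2]$. Hence
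\[
\E\varphi(\bar Y_c(i))\le\E\varphi(\bar Y_c(i-1))+\frac3k\Pr\big[|\bar Y_c(i-1)|>\tau/2\big].
\]
By \eqref{eq:DV} for the block $(a,i-1]$, these probabilities sum over $c$ to at most $m/\Lambda(\tau/2)$. Therefore $\sum_c\E\varphi(\bar Y_c(b))\le3\ell m/\Lambda(\tau/2)$. The vector in the lemma equals $\E[\bar Y(b)\mid Q_a,Q_{b'}]$, so by Jensen's inequality it obeys the same bound.

To finish, use $x^2\le4\tau^2\Lambda(x)/\Lambda(2\tau)$ for $|x|\le2\tau$ and $x^2\le4\varphi(x)$ for $|x|\ge2\tau$. Both $\Lambda(2\tau)$ and $\Lambda(\tau/2)$ are $\Theta(\tau\ln(2+1/\ell))$.
\end{proof}

\begin{lemma}\label{lem:fisher}
For every $\theta$ and every $i\le N$,
\[
\E\big\|\E[Y(0,i)\mid Q_i]\big\|_2^2\le U:=\min\{3N,\ Cm\lambda/h(\lambda)\}.
\]
\end{lemma}
\begin{proof}
We may take $i=N$, by letting the algorithm ignore the later samples. Call the left side $G^*$. The bound $3N$ follows from Jensen's inequality. For $\lambda\le1$ the other bound is Lemma~\ref{lem:block}.

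Let $\lambda>1$. Measure time in rounds of $k$ samples, and put $K=\lceil\lambda\rceil$. Extend the stream in both directions by samples that the algorithm ignores. Define
\[
G(a,b)=\E\big\|\E[Y(a,b)\mid Q_a,Q_b]\big\|_2^2 .
\]
Then $G(a,b)=G^*$ whenever $a\le0$ and $b\ge K$. Moreover $G(a,b')\le G(a,b)+G(b,b')$ for $a\le b\le b'$. Indeed, conditioning also on $Q_b$ can only increase the left side. By the Markov property the conditional mean then becomes $\E[Y(a,b)\mid Q_a,Q_b]+\E[Y(b,b')\mid Q_b,Q_{b'}]$, and these two terms are orthogonal.

Fix $b$, and put $a_j=b-4^j$ and $g_j=4^{-j}G(a_j,b)$. For $j\ge1$, the information between the samples in $(a_j,a_{j-1}]$ and $Q_b$, given $Q_{a_j}$, is
\[
\iota_j=\mathsf H(Q_b\mid Q_{a_j})-\mathsf H(Q_b\mid Q_{a_{j-1}}).
\]
So $\sum_j\iota_j\le m$. Split $Y(a_j,b)$ at $a_{j-1}$ and use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. Lemma~\ref{lem:block} bounds the earlier part. By the Markov property and Jensen's inequality, the later part is bounded by $G(a_{j-1},b)$. Thus
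\[
g_j\le C(\iota_j+4^{-j}m)+g_{j-1}/2,\qquad g_0\le Cm,
\]
and so $\sum_jg_j=O(m)$ for every $b$.

Now let $4^j\le K$. As $b$ runs through one residue class modulo $4^j$ in $\{1,\dots,2K\}$, the blocks $(b-4^j,b]$ are consecutive and cover $(0,K]$. Subadditivity and averaging over the classes give
\[
G^*\le\sum_{b=1}^{2K}4^{-j}G(b-4^j,b).
\]
Summing over $j$ yields $(1+\lfloor\log_4K\rfloor)G^*=O(Km)$, as required.
\end{proof}

Let $F(\theta)$ be the acceptance probability of the algorithm. The same quantity $U$ controls the higher derivatives of $F$ in each coordinate.

\begin{lemma}\label{lem:match}
Let $\pi_0,\pi_1$ be distributions on $[-M,M]$, where $M\le1/2$, whose first $d\ge1$ moments agree. If $\varrho:=33M^2\lambda/d\le1/4$, then
\[
\big|\E_{\theta\sim\pi_1^k}F(\theta)-\E_{\theta\sim\pi_0^k}F(\theta)\big|\le8M\sqrt U\,\varrho^{d/2}.
\]
\end{lemma}
\begin{proof}
Fix $\theta$. Let $P_{j,c}(i)$ be the elementary symmetric polynomial of degree $j$ in $\xi_{1,c},\dots,\xi_{i,c}$. Adding $y$ to $\theta_c$ multiplies the likelihood by $\prod_i(1+y\xi_{i,c})$. So
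\[
F(\theta+y\mathbf e_c)=\sum_jy^jf_{j,c},\qquad f_{j,c}=\E\big[\one\{\text{accept}\}P_{j,c}(N)\big].
\]
Let $\bar P_{j,c}(i)=\E[P_{j,c}(i)\mid Q_i]$ and $U_j(i)=\sum_c\E\bar P_{j,c}(i)^2$. We have $P_{j,c}(i)=P_{j,c}(i-1)+P_{j-1,c}(i-1)\xi_{i,c}$. Condition on $(Q_{i-1},X_i)$, which determines $Q_i$. For $j\ge2$, Jensen's inequality gives
\[
U_j(i)\le U_j(i-1)+\frac3kU_{j-1}(i-1).
\]
Lemma~\ref{lem:fisher} says that $U_1(i)\le U$. By induction, $U_j(i)\le U(3i/k)^{j-1}/(j-1)!$.

Let $j\ge2$, and let $s_c$ be the sign of $f_{j,c}$. Acceptance is a function of $Q_{i-1},X_i,\dots,X_N$, so
\[
\sum_c|f_{j,c}|=\E\Big[\one\{\text{accept}\}\sum_{i,c}s_c\bar P_{j-1,c}(i-1)\,\xi_{i,c}\Big].
\]
The summands are orthogonal: they are martingale differences in $i$, and $\xi_{i,c}\xi_{i,c'}=0$ for $c\ne c'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:deriv}
\sum_c|f_{j,c}|\le\Big(\frac3k\sum_{i<N}U_{j-1}(i)\Big)^{1/2}\le\sqrt{\frac{U(3\lambda)^{j-1}}{(j-1)!}} .
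\end{equation}

Finally let $\pi_s=(1-s)\pi_0+s\pi_1$. Then
\[
\frac{d}{ds}\E_{\theta\sim\pi_s^k}F(\theta)=\E_{\theta\sim\pi_s^k}\sum_{j,c}f_{j,c}\int(y-\theta_c)^j\,d(\pi_1-\pi_0)(y).
\]
The integral vanishes for $j\le d$ and has absolute value at most $2(2M)^j$ otherwise. By \eqref{eq:deriv}, and since $l!\ge(d/e)^l$ for $l\ge d$, the derivative has absolute value at most
\[
4M\sqrt U\sum_{l\ge d}\sqrt{\frac{(12M^2\lambda)^l}{l!}}\le4M\sqrt U\sum_{l\ge d}\varrho^{l/2}\le8M\sqrt U\,\varrho^{d/2}.\qedhere
\]
\end{proof}

\subsection{The hard distributions}

\begin{theorem}\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $N^*(n,\eps,m)=\Omega(N_1+N_2)$.
\end{theorem}
\begin{proof}
Since $m\ge\log(1/\eps)$, we have $N_1=O(n/\eps^2)$. If $n$ is bounded, then $N_1+N_2=O(\eps^{-2})$, and the classical bound for detecting the bias of one coin suffices. So let $n$ be large.

Assign to each coin $c$ two adjacent intervals of equal length, placed in order from the start of $[n]$. Let $D_\theta$ spread mass $p_c(1-\theta_c)/2$ uniformly on the left interval and $p_c(1+\theta_c)/2$ on the right one. A sample of $D_\theta$ can be generated from $(c,\sigma)$ and independent randomness. A monotone distribution puts at least as much mass on each left interval as on the right one. So $D_\theta$ is at total variation distance at least $\frac12\sum_cp_c\theta_c^+$ from it.

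Let $a=20\eps$. We use priors such that $D_\theta$ is always monotone under $\pi_0^k$, and $\pi_1(\{a\})\ge1/4$. Under $\pi_1^k$, the sum $\sum_cp_c\one\{\theta_c=a\}$ has mean at least $1/4$ and variance at most $2/k$. For large $k$ it exceeds $1/8$ with probability at least $0.99$, and then $D_\theta$ is $\eps$-far from monotone. A tester therefore has a gap of at least $0.3$ between its acceptance probabilities under the two priors. Some fixing of all the randomness keeps this gap, so Lemma~\ref{lem:match} applies.

\textbf{The term $N_1$.} Take $k=\lfloor n/2\rfloor$, intervals of length one and $p_c=1/k$. Let $\pi_0$ be the point mass at $0$ and let $\pi_1$ be uniform on $\{\pm a\}$. Use $d=1$ and $M=a$. If $\varrho>1/4$, then $N=\Omega(n/\eps^2)$ and we are done. Otherwise Lemma~\ref{lem:match} gives $\eps^4\lambda U=\Omega(1)$. With $U\le3N$ this yields $N=\Omega(\sqrt n/\eps^2)$. With $U\le Cm\lambda/h(\lambda)$ it yields $h(\lambda)/\lambda^2=O(m\eps^4)$, so $\lambda=\Omega(\Phi(m\eps^4))$ by \eqref{eq:phi}.

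\textbf{The term $N_2$.} We may assume $\eps\le n^{-1/3}$, since otherwise $N_2=O(\sqrt n/\eps^2)$. Let $d=\lceil C_2L\rceil$ for a large constant $C_2$, and let $M=ad^2$. Then $M=O(n^{-1/3}\log^2n)$ is small.

Take the nodes $x_i=\frac M2(\cos(i\pi/d)-1)\in[-M,0]$ for $0\le i\le d$. Lagrange interpolation gives numbers $l_i$ with $P(a)=\sum_il_iP(x_i)$ for all polynomials $P$ of degree at most $d$. The sign of $l_i$ is $(-1)^i=\mathsf T_d(1+2x_i/M)$. Hence
\[
\sum_i|l_i|=\mathsf T_d(1+2/d^2)\le\mathsf T_d(\cosh(2/d))=\cosh2<4 .
\]
Let $\pi_0$ give $x_i$ weight $l_i^+$. Let $\pi_1$ give $x_i$ weight $(-l_i)^+$ and give $a$ weight $1$. The two total weights are equal and less than $4$. After normalization, the first $d$ moments agree and $\pi_1(\{a\})\ge1/4$.

Let $s=\lfloor1/(4M)\rfloor$ and $k=\lfloor s\log(1+n/(3s))\rfloor$. Then $k=\Theta(\log(1+nM)/M)$ is large. For $0\le c<k$, give coin $c$ intervals of length $2^{\lfloor c/s\rfloor}$ and weight $p_c$ proportional to $2^{\lfloor c/s\rfloor-c/s}$, so that $p_c\le2/k$. The total length is at most $2\int_0^k2^{x/s}dx\le3s(2^{k/s}-1)\le n$. The point masses are proportional to $2^{-c/s}(1\mp\theta_c)$. Since $2^{1/s}\ge2^{4M}\ge(1+M)/(1-M)$, the distribution $D_\theta$ is monotone whenever $\theta\in[-M,0]^k$.

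Suppose that $N=\lfloor kd/(132M^2)\rfloor$ samples suffice. Then $\varrho\le1/4$. Also $\lambda=\Theta(1/(\eps^2d^3))$, which is at least $1/\eps$ for large $n$. So $h(\lambda)=\Omega(\log(n/\eps))$ and
\[
U=O\big(\lambda\min\{n,m/\log(n/\eps)\}\big)=O(\lambda2^L).
\]
Lemma~\ref{lem:match} bounds the gap by $O(\sqrt{d\,2^L}\,2^{-d})$. For large $C_2$ this is below $0.3$, a contradiction. Therefore $N^*=\Omega(kd/M^2)=\Omega(N_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For part 1, let $\eps\ge n^{-1/2}$. It is enough to show that $N_2\log^{11}(2L)$, which is $O(\log n/(\eps^3L^4))$, is $O(N_1)$. It is $O(\sqrt n/\eps^2)$ if $\eps\ge n^{-1/3}$. The same holds if $m\ge\sqrt n$, because then $L=\Omega(\log n)$. In the remaining case $m\eps^4\le1$, and \eqref{eq:phi} with $\Phi(1)=1$ gives $N_1\ge n/(\eps^2\sqrt m)\ge n^{3/4}/\eps^2$, which suffices.
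\end{proof}

\section{Conclusion}

We have determined the one-pass sample complexity of monotonicity testing up to a constant factor, for every $m\ge C_0\log(n/\eps)$, when $\eps\ge n^{-1/2}$ or $\eps\le1/(nL^2)$. This answers both questions of Roy and Vasudev about monotonicity. Between these ranges our bounds differ by a factor $O((\log\log n)^{11})$, which we have not removed. We have not treated the conditional sampling model or general decomposable classes, which \cite{RV23} also considers. An analogue of Theorem~\ref{thm:structure} for $k$-modal or log-concave distributions would be a natural first step towards those classes.

\begin{thebibliography}{CDGR18}
\small
\bibitem[ADK15]{ADK15} J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. \emph{NeurIPS}, 2015.
\bibitem[BGW20]{BGW20} M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
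\bibitem[BH\"O20]{BHO20} L. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
\bibitem[Bir87]{Bir87} L. Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.} 15, 1987.
\bibitem[BKR04]{BKR04} T. Batu, R. Kumar and R. Rubinfeld. Sublinear algorithms for testing monotone and unimodal distributions. \emph{STOC}, 2004.
\bibitem[BOS22]{BOS22} T. Berg, O. Ordentlich and O. Shayevitz. On the memory complexity of uniformity testing. \emph{COLT}, 2022.
\bibitem[BRY14]{BRY14} P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. \emph{STOC}, 2014.
\bibitem[Can15]{Can15} C. Canonne. Big data on the rise: testing monotonicity of distributions. \emph{ICALP}, 2015.
\bibitem[CDGR18]{CDGR18} C. Canonne, I. Diakonikolas, T. Gouleakis and R. Rubinfeld. Testing shape restrictions of discrete distributions. \emph{Theory Comput. Syst.} 62, 2018.
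\bibitem[CDVV14]{CDVV14} S. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem[CKZ23]{CKZ23} Y. Cheng, D. Kane and Z. Zheng. New lower bounds for testing monotonicity and log concavity of distributions. arXiv:2308.00089, 2023.
\bibitem[CL11]{CL11} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem[CY24]{CY24} C. Canonne and J. Q. Yang. Simpler distribution testing with little memory. \emph{SOSA}, 2024. arXiv:2311.01145.
\bibitem[DGKR19]{DGKR19} I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
\bibitem[FLV19]{FLV19} E. Fischer, O. Lachish and Y. Vasudev. Improving and extending the testing of distributions for shape-restricted properties. \emph{Algorithmica} 81, 2019.
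\bibitem[JN02]{JN02} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} 30, 2002.
\bibitem[LH26]{LH26} Z. Lyu and Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.
\bibitem[LL25]{LL25} Q. Li and X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.
\bibitem[LNS99]{LNS99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[Pan08]{Pan08} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem[RV23]{RV23} S. Roy and Y. Vasudev. Testing properties of distributions in the streaming model. \emph{ISAAC}, 2023. arXiv:2309.03245.
\end{thebibliography}

\end{document}
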